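# Convergence of the relaxation modulus-based matrix splitting iteration method without a lower bound on the diagonal parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxation modulus-based matrix splitting iteration method of Zheng, Li and Vong is studied for linear complementarity problems with an $H_+$-matrix. A convergence criterion is proved which contains their theorem. It shows that, for every $H$-splitting and all positive diagonal parameter matrices, the method converges R-linearly when the relaxation parameter lies in an explicit interval containing $(0,1/2]$. The constant $1/2$ is best possible. For the AOR splitting, with the diagonal parameter proportional to the diagonal of the matrix, the exact convergence threshold over all $H_+$-matrices with a given bound on the Jacobi radius is found under a side condition. This condition always holds for the Jacobi and Gauss–Seidel splittings.

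## 1 Introduction

Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbf R^n$ with

$$r=Az+q\ge0,\qquad z\ge0,\qquad z^Tr=0.$$

For its theory and its uses in optimization and free boundary problems, see [4].

Starting from the modulus method of van Bokhoven [14], Bai [2] introduced the modulus-based matrix splitting methods. Zhang and Ren [18] and Li [9] extended their convergence theory to $H$-splittings, and Cvetković, Hadjidimos and Kostić [5] studied the choice of the AOR parameters. Zheng, Li and Vong [19] added a relaxation parameter $\theta$ to Li's method, which uses two positive diagonal matrices $\Omega_1$ and $\Omega_2$. Their main result, [19, Theorem 3.13], gives convergence for $H$-splittings under a lower bound on $\Omega_2$ and two-sided bounds on $\theta$. Later work treats positive definite matrices [15], two-sweep variants [8, 12] and shifted splittings [13]; see also the review [6].

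The $H_+$-matrix theorems in [2, 9, 13, 18, 19] bound the absolute value of the error after one step by a nonnegative matrix times that of the previous error. They all need $\Omega_2$ to dominate the off-diagonal part of $A\Omega_1$. When $\Omega_2$ is small, no estimate of this kind can succeed in general, whatever the value of $\theta$ (Example 5.16).

In this paper we estimate instead the whole history of each component in a sequence norm. For an $H_+$-matrix $A$, the results are as follows.

- A convergence criterion is given which contains [19, Theorem 3.13] and [13, Theorem 4.4] (Theorem 3.7).
- For every $H$-splitting and all $\Omega_1,\Omega_2$, the method converges for $0<\theta<\theta_0$, with an explicit $\theta_0>1/2$ (Corollary 3.8).
- For the AOR splitting with parameters $\alpha>0$, $\beta\ge0$ and $\Omega_2=\omega D_{A\Omega_1}$, we determine the exact threshold for $\theta$ on the class $\rho(D_A^{-1}|B_A|)\le\lambda$, provided a side condition holds. It holds if $\beta\le1$, if $\beta\le\alpha\le1/\lambda$, or if $\omega\ge1$ (Theorem 4.11).
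- For $H$-compatible splittings, $\theta$ may vary freely in $(0,1/2]$ from step to step, as long as the sum of its values diverges (Theorem 4.14).

The tools come from the stability theory of feedback systems. We use the simplest case of the rearrangement inequalities of Willems and Brockett [16], the discrete counterpart of the multipliers of Zames and Falb [17], together with an $M$-matrix small-gain argument as in Araki [1]. Lessard, Recht and Packard [7] applied such multipliers to optimization algorithms. Exact domains over classes of $H$-matrices were found for the linear SSOR method by Neumaier and Varga [11]. In the unsplit case, the choice $\theta=1/2$ is the Douglas–Rachford iteration, which needs no step size restriction for monotone problems [10].

We use the following notation. Inequalities and absolute values are entrywise, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. We write $A=D_A-L_A-U_A=D_A-B_A$, where $D_A$ is diagonal and $L_A$, $U_A$ are strictly lower and strictly upper triangular, and we set $\langle A\rangle=|D_A|-|B_A|$. A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a nonsingular $Z$-matrix with nonnegative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. In that case LCP$(q,A)$ has a unique solution $z^*$ for every $q$ [4]. A splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix, and it is $H$-compatible if $\langle M\rangle-|N|=\langle A\rangle$.

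Section 2 recalls the method, and Section 3 contains the convergence analysis. Section 4 treats the range of the parameters. Examples and conclusions follow in Sections 5 and 6.

## 2 The relaxation modulus-based matrix splitting iteration method

Throughout, $A$ is an $H_+$-matrix.

**Method 2.1** [19] *Let $\Omega_1,\Omega_2$ be positive diagonal matrices, let $A\Omega_1=M-N$ with $\Omega_2+M$ nonsingular, and let $\theta>0$. From $x^{(0)}\in\mathbf R^n$ compute, for $k=0,1,\dots$,*

$$\begin{cases}(\Omega_2+M)x^{(k+\frac12)}=Nx^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-q,\\ x^{(k+1)}=(1-\theta)x^{(k)}+\theta x^{(k+\frac12)},\end{cases}\tag{1}$$

*and put $z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)})$.*

The choice

$$M=\frac1\alpha\,(D_{A\Omega_1}-\beta L_{A\Omega_1})\tag{2}$$

gives the RMAOR method. Its special cases $\beta=\alpha$, $\alpha=\beta=1$ and $(\alpha,\beta)=(1,0)$ are called RMSOR, RMGS and RMJ.

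**Remark 2.2** The one-step estimate gives convergence when

$$\mathcal K=\langle\Omega_2+M\rangle-|(1-\theta)(\Omega_2+M)+\theta N|-\theta|\Omega_2-A\Omega_1|\tag{3}$$

is an $M$-matrix. For an $H$-splitting this is the condition $\rho(\mathcal L)<1$ of [19], and [19, Theorem 3.13] is proved by verifying it. For $\theta=1$ it is the hypothesis of [13, Theorem 4.4], applied there to a shifted splitting.

From now on we write

$$A\Omega_1=(a_{ij}),\quad M=(m_{ij}),\quad N=(n_{ij}),\quad \Omega_2=\operatorname{diag}(\omega_i),\quad \tau_i=\frac{\omega_i+m_{ii}}\theta .$$

Let $r^*=Az^*+q$ and $x^*=\frac12(\Omega_1^{-1}z^*-\Omega_2^{-1}r^*)$. Then $2A\Omega_1x^*_+-2\Omega_2x^*_-+q=0$, while (1) is equivalent to

$$\frac1\theta(\Omega_2+M)(x^{(k+1)}-x^{(k)})+2A\Omega_1x^{(k)}_+-2\Omega_2x^{(k)}_-+q=0 .$$

With $e^{(k)}=x^{(k)}-x^*$, $u^{(k)}=x^{(k)}_+-x^*_+$ and $w^{(k)}=e^{(k)}-u^{(k)}$, subtraction gives

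$$\frac1{2\theta}(\Omega_2+M)(e^{(k+1)}-e^{(k)})+A\Omega_1u^{(k)}+\Omega_2w^{(k)}=0.\tag{4}$$

We say that the method *converges R-linearly* if there are $C>0$ and $\gamma\in(0,1)$ such that

$$\|e^{(k)}\|\le C\gamma^k\|e^{(0)}\|\quad\text{for all }q,\ x^{(0)}\text{ and }k.\tag{5}$$

In this case $z^{(k)}\to z^*$ at the same rate.

## 3 Convergence analysis

We begin with standard facts on $M$-matrices.

**Lemma 3.3** [3] *Let $D$ be a positive diagonal matrix and let $B\ge0$. The following are equivalent: $D-B$ is an $M$-matrix; $\rho(BD^{-1})<1$; $(D-B)d>0$ for some vector $d>0$. Moreover, a $Z$-matrix that is entrywise at least an $M$-matrix is an $M$-matrix.*

Next we isolate one component of (4). Fix numbers $\tau,a,\omega$ with $0<a<\tau$ and $0<\omega<\tau$. For $x_*\in\mathbf R$ and a real sequence $(e_k)_{k\ge0}$, put

$$u_k=(x_*+e_k)_+-(x_*)_+,\qquad w_k=e_k-u_k .$$

Then $u_kw_k\ge0$ and $|u_k|+|w_k|=|e_k|$. For a pair $(\mu,\nu)\in\mathbf R^2$ define

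$$f_k=\frac\tau2(e_{k+1}-e_k)+au_k+\omega w_k,\qquad y_k=\frac\nu2(e_{k+1}-e_k)+\mu u_k .\tag{6}$$

Here $f_k$ represents a diagonal term of (4), and $y_k$ represents an off-diagonal term in the same column. Since $e_{k+1}=(1-2a/\tau)u_k+(1-2\omega/\tau)w_k+2f_k/\tau$, we have

$$|e_{k+1}|\le\gamma_0|e_k|+\frac2\tau|f_k|,\qquad \gamma_0=\max\Big\{\Big|1-\frac{2a}\tau\Big|,\Big|1-\frac{2\omega}\tau\Big|\Big\}<1.\tag{7}$$

For $p\in\{1,2\}$ let $\|f\|_{p,K}=(\sum_{k=0}^K|f_k|^p)^{1/p}$. We call $(\mu,\nu)$ *$p$-admissible for $(\tau,a,\omega)$* if there is a constant $C$ such that

$$\|y\|_{p,K}\le\|f\|_{p,K}+C|e_0|\tag{8}$$

for all $x_*$, all sequences $(e_k)$ and all $K$. By the triangle inequality, the $p$-admissible pairs form a convex set that is symmetric about the origin. Finally, put

$$h(\mu,\nu)=\max\{|\mu|,|\nu|,|\nu-\mu|\}=\tfrac12(|\mu|+|\nu|+|\nu-\mu|).$$

The next lemma is the main estimate. Its hypotheses contain no lower bound on $\omega$ beyond positivity.

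**Lemma 3.4** *The pair $(\mu,\nu)$ is $2$-admissible if*

$$|\mu|\le a,\qquad|\nu-\mu|\le\tau-a,\qquad h(\mu,\nu)\le\tau-\omega,\tag{9}$$

*and*

$$|\nu|(|\nu|+\omega)-\mu\nu\le\tau(\tau-a).\tag{10}$$

*Proof* **Step 1: an inequality for the coefficients.** By (9) we can define $\eta,\xi,\zeta\ge0$ by

$$\eta^2=a^2-\mu^2,\qquad\xi^2=(\tau-a)^2-(\nu-\mu)^2,\qquad\zeta^2=(\tau-\omega)^2-\nu^2 .$$

We have $\eta\ge a-|\mu|$, $\xi\ge\tau-a-|\nu-\mu|$ and $\zeta\ge\tau-\omega-|\nu|$. Hence, by (9),

$$\eta+\xi+\zeta\ge2\tau-\omega-2h(\mu,\nu)\ge\omega .$$

By (10),

$$\begin{aligned}(\omega+\xi+\zeta)^2-\eta^2&\ge\omega^2+\zeta^2+2\omega(\tau-\omega-|\nu|)+\xi^2-\eta^2\\&=2\big[\tau(\tau-a)-\nu^2-\omega|\nu|+\mu\nu\big]\ge0 .\end{aligned}$$

Together these give

$$|\eta-\omega|\le\xi+\zeta.\tag{11}$$

Put

$$\Gamma=(\xi+\zeta)^2-(\eta-\omega)^2\ge0,\qquad \Lambda(t)=\xi^2-\zeta^2-\eta^2+\omega^2-2t(\eta\zeta+\omega\xi).$$

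By (11),

$$\begin{aligned}\Gamma-\Lambda(1)&=2(\zeta+\omega)(\xi+\zeta+\eta-\omega)\ge0,\\ \Gamma+\Lambda(-1)&=2(\xi+\eta)(\xi+\zeta+\omega-\eta)\ge0 .\end{aligned}$$

Thus the intervals $[\Lambda(1),\Lambda(-1)]$ and $[-\Gamma,\Gamma]$ meet. Fix $t\in[-1,1]$ with $|\Lambda(t)|\le\Gamma$.

**Step 2: reduction to decaying sequences.** The quantities in (8) depend only on $e_0,\dots,e_{K+1}$. Redefine the later terms so that $f_k=0$ for $k>K$. By (7), $e_k$ then tends to zero geometrically. It suffices to prove

$$\sum_{k\ge0}(f_k^2-y_k^2)\ge-Ce_0^2,\tag{12}$$

with $C$ depending only on $\tau,a,\omega,\mu,\nu$. Below, all sums run over $k\ge0$, and $\equiv$ denotes equality up to a term whose modulus is at most such a constant times $e_0^2$.

**Step 3: consequences of complementarity.** Let

$$\bar u_k=\tfrac12(u_{k+1}+u_k),\qquad\hat u_k=\tfrac12(u_{k+1}-u_k),$$

define $\bar w_k$ and $\hat w_k$ likewise, and set

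$$X=\sum\bar u_k\bar w_k,\qquad Y=\sum\hat u_k\hat w_k,\qquad Z=\sum\hat u_k\bar w_k .$$

Telescoping gives

$$\sum\bar u_k\hat u_k\equiv0,\qquad\sum\bar w_k\hat w_k\equiv0,\qquad\sum\bar u_k\hat w_k\equiv-Z.\tag{13}$$

We claim that

$$X+Y\ge0,\qquad Y-|Z|\ge-e_0^2/8.\tag{14}$$

The first inequality follows from $X+Y=\frac12\sum(u_kw_k+u_{k+1}w_{k+1})$.

For the second, write $P_k=(x_*+e_k)_+$, $R_k=(x_*+e_k)_-$ and $R_*=(x_*)_-$. Then $2\hat u_k=P_{k+1}-P_k$, $w_k=R_*-R_k$, $P_kR_k=0$ and $R_*P_k\to0$. Therefore

$$\begin{aligned}2(Y+Z)&=\sum(P_{k+1}-P_k)w_{k+1}=\sum P_kR_{k+1}-R_*P_0,\\ 2(Y-Z)&=-\sum(P_{k+1}-P_k)w_k=\sum P_{k+1}R_k+R_*P_0 .\end{aligned}$$

If $R_*P_0>0$, then $e_0=P_0+R_*$. Hence $0\le R_*P_0\le e_0^2/4$, and (14) follows.

**Step 4: completing the square.** We have

$$f_k=a\bar u_k+(\tau-a)\hat u_k+\omega\bar w_k+(\tau-\omega)\hat w_k,\qquad y_k=\mu\bar u_k+(\nu-\mu)\hat u_k+\nu\hat w_k .$$

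Expand the squares, and use (13) together with the identities

$$\begin{aligned}2(\tau-a)(\tau-\omega)-2(\nu-\mu)\nu&=2a\omega+\xi^2+\zeta^2-\eta^2-\omega^2,\\ 2(\tau-a)\omega-2a(\tau-\omega)+2\mu\nu&=\Lambda(0).\end{aligned}$$

This gives

$$\begin{aligned}\sum(f_k^2-y_k^2)\equiv{}&\sum(\eta^2\bar u_k^2+\xi^2\hat u_k^2+\omega^2\bar w_k^2+\zeta^2\hat w_k^2)\\&+2a\omega(X+Y)+(\xi^2+\zeta^2-\eta^2-\omega^2)Y+\Lambda(0)Z .\end{aligned}$$

Let $\varphi_k=\eta\bar u_k+\omega\bar w_k$ and $\chi_k=\xi\hat u_k-\zeta\hat w_k$. By (13), $\sum\varphi_k\chi_k\equiv(\eta\zeta+\omega\xi)Z$. Consequently

$$\sum(f_k^2-y_k^2)\equiv\sum(\varphi_k^2+2t\varphi_k\chi_k+\chi_k^2)+2(a-\eta)\omega(X+Y)+\Gamma Y+\Lambda(t)Z .$$

The sum on the right is nonnegative because $|t|\le1$. The next term is nonnegative by (14) and $\eta\le a$. The last two terms together are at least $\Gamma(Y-|Z|)\ge-\Gamma e_0^2/8$. This proves (12). □

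A simpler estimate will be needed for large $\omega$ in Section 4.

**Lemma 3.5** *The pair $(\mu,\nu)$ is $1$-admissible if*

$$\max\{|\mu|,|\nu-\mu|\}\le\min\{a,\tau-a\},\qquad|\nu|\le\min\{\omega,\tau-\omega\}.$$

*Proof* Put $b=(\tau-|\nu|)/2>0$. From (6),

$$|f_k|-|y_k|\ge b|e_{k+1}|-\Big(\Big|a-\frac\tau2\Big|+\Big|\mu-\frac\nu2\Big|\Big)|u_k|-\Big(\Big|\omega-\frac\tau2\Big|+\frac{|\nu|}2\Big)|w_k| .$$

We have $|a-\tau/2|=\tau/2-\min\{a,\tau-a\}$, and similarly for $\omega$. Also $|\mu-\nu/2|=\max\{|\mu|,|\nu-\mu|\}-|\nu|/2$. Thus both brackets are at most $b$, and $|f_k|-|y_k|\ge b(|e_{k+1}|-|e_k|)$. Summation gives (8). □

The following lemma joins the scalar estimates.

**Lemma 3.6** *Let $p\in\{1,2\}$ and $\tau_j>\max\{a_{jj},\omega_j\}$ for all $j$. Let $G=(g_{ij})\ge0$ have zero diagonal and $\rho(G)<1$. Suppose that, for all $i\ne j$, the pair $(a_{ij},m_{ij}/\theta)$ is $g_{ij}$ times a pair that is $p$-admissible for $(\tau_j,a_{jj},\omega_j)$. Then Method 2.1 converges R-linearly.*

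*Proof* Let $f^j$ be the sequence $f$ of (6) formed from the $j$th component of the error, with $x_*=x_j^*$ and parameters $(\tau_j,a_{jj},\omega_j)$. Row $i$ of (4) reads

$$f^i_k=-\sum_{j\ne i}\Big[\frac{m_{ij}}{2\theta}\big(e_j^{(k+1)}-e_j^{(k)}\big)+a_{ij}u_j^{(k)}\Big].$$

By (8), the vector $F_K=(\|f^i\|_{p,K})_{i=1}^n$ satisfies $F_K\le GF_K+CG|e^{(0)}|$. Since $(I-G)^{-1}\ge0$, we obtain

$$F_K\le C(I-G)^{-1}G|e^{(0)}|\quad\text{for all }K.$$

By (7), $(1-\gamma_0)\|e\|_{p,K}\le|e_0|+(2/\tau)\|f\|_{p,K}$ for each component. Hence there is $C_1>1$, independent of $q$ and $x^{(0)}$, with

$$\sum_{l\ge0}\|e^{(l)}\|_p^p\le C_1\|e^{(0)}\|_p^p .$$

Apply this bound with $x^{(k)}$ as the initial vector. The tails $S_k=\sum_{l\ge k}\|e^{(l)}\|_p^p$ satisfy $S_k\le C_1(S_k-S_{k+1})$. Thus $S_k\le(1-1/C_1)^kS_0$, which gives (5). □

To state the main theorem, put

$$\kappa_j=\min\{a_{jj},\ \tau_j-a_{jj},\ \tau_j-\omega_j\},\qquad\ell_j=m_{jj}-|n_{jj}| .$$

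Since $n_{jj}=m_{jj}-a_{jj}$, we have

$$\ell_j=\min\{a_{jj},\,2m_{jj}-a_{jj}\}\le m_{jj}.\tag{15}$$

**Theorem 3.7** *Let $A$ be an $H_+$-matrix, let $\Omega_1,\Omega_2$ be positive diagonal matrices, let $A\Omega_1=M-N$ with $\Omega_2+M$ nonsingular, and let $\theta>0$. Suppose that $\kappa_j>0$ for all $j$. Define $G$ by $g_{jj}=0$ and*

$$g_{ij}=\min\left\{\frac{h(a_{ij},m_{ij}/\theta)}{\kappa_j},\ \frac{|m_{ij}|+|n_{ij}|}{\min\{\kappa_j,\ell_j\}}\right\},\qquad i\ne j,\tag{16}$$

*where the second quotient is omitted if $\ell_j\le0$. If $\rho(G)<1$, then Method 2.1 converges R-linearly.*

*Proof* We apply Lemma 3.6 with $p=2$. Fix $j$, and write $\tau,a,\omega,m,\kappa,\ell$ for $\tau_j,a_{jj},\omega_j,m_{jj},\kappa_j,\ell_j$.

First, every pair with $h(\mu,\nu)\le\kappa$ is $2$-admissible. Indeed, (9) is immediate. Since $|\nu|+\omega\le\tau$, the left side of (10) is at most $\tau|\nu|-\mu\nu$. If $\mu\nu\ge0$, this is at most $\tau|\nu|$. If $\mu\nu<0$, it is at most $\tau(|\nu|+|\mu|)=\tau|\nu-\mu|$. In both cases it is at most $\tau\kappa\le\tau(\tau-a)$. This accounts for the first quotient in (16).

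Now let $\ell>0$ and $\sigma=\min\{\kappa,\ell\}$. We have

$$(a_{ij},m_{ij}/\theta)=\frac{m_{ij}}\sigma\,(\sigma,\sigma/\theta)-\frac{n_{ij}}\sigma\,(\sigma,0).$$

By convexity and symmetry, the second quotient is accounted for once the two pairs on the right are shown to be $2$-admissible. The first part of the proof covers $(\sigma,0)$, and it covers $(\sigma,\sigma/\theta)$ if $\theta\ge1$.

Let $\theta<1$ and $(\mu,\nu)=(\sigma,\sigma/\theta)$. Then $\mu\le a$, and by (15),

$$h(\mu,\nu)=\sigma/\theta\le m/\theta\le\tau-\omega .$$

If $\theta\ge1/2$, then $0\le\nu-\mu\le\sigma\le\tau-a$. If $\theta<1/2$, then (15) gives

$$\tau-a-(\nu-\mu)=\frac{\omega+m-\sigma}\theta-a+\sigma\ge2m-a-\sigma\ge0 .$$

So (9) holds. Finally, using $\nu-\mu\le\tau-a$, $\sigma\le\tau-a$ and $\sigma\le m$, we get

$$\nu(\nu+\omega)-\mu\nu=\frac{\sigma(\nu-\mu)+\sigma\omega}\theta\le(\tau-a)\frac{\sigma+\omega}\theta\le\tau(\tau-a).$$

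This is (10), and Lemma 3.4 applies. □

For an $H$-splitting, Lemma 3.3 provides a vector $d>0$ with $(\langle M\rangle-|N|)d>0$. It is the diagonal of the scaling matrix $D$ used in [19]. Put

$$s_i=\frac1{d_i}\sum_{j\ne i}(|m_{ij}|+|n_{ij}|)d_j .$$

**Corollary 3.8** *Let $A$ be an $H_+$-matrix, let $\Omega_1,\Omega_2$ be arbitrary positive diagonal matrices, and let $A\Omega_1=M-N$ be an $H$-splitting. Then Method 2.1 converges R-linearly whenever*

$$0<\theta<\theta_0:=\min_{1\le i\le n}\frac{\omega_i+m_{ii}}{\max\{a_{ii},\omega_i\}+s_i}.\tag{17}$$

*Moreover $\theta_0>1/2$, so the method converges for every $\theta\in(0,1/2]$.*

*Proof* Since $|m_{ii}|>|n_{ii}|$ and $m_{ii}-n_{ii}>0$, we have $m_{ii}>0$, and hence $\ell_i>s_i$. The matrix $(\Omega_2+M)\operatorname{diag}(d)$ is strictly diagonally dominant, so $\Omega_2+M$ is nonsingular.

By (15) and (17), $\sigma_i:=\min\{\kappa_i,\ell_i\}>s_i$. Thus $(\operatorname{diag}(\sigma_i)-|B_M|-|B_N|)d>0$. Since $0\le G\le(|B_M|+|B_N|)\operatorname{diag}(\sigma_i)^{-1}$, Lemma 3.3 gives $\rho(G)<1$.

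Finally, by (15),

$$\max\{a_{ii},\omega_i\}+s_i<a_{ii}+\omega_i+(2m_{ii}-a_{ii})<2(\omega_i+m_{ii}),$$

so $\theta_0>1/2$. □

**Remark 3.9** Theorem 3.7 contains the criterion of Remark 2.2. Let $H$ have zero diagonal and off-diagonal entries $h(a_{ij},m_{ij}/\theta)$. The diagonal entries of (3) are

$$\theta\big(|\tau_j|-|\tau_j-\omega_j-a_{jj}|-|\omega_j-a_{jj}|\big).$$

If they are positive, then $\tau_j>0$ and

$$\mathcal K=2\theta\big(\operatorname{diag}(\min\{\kappa_j,\omega_j\})-H\big).$$

If $\mathcal K$ is an $M$-matrix, then so is $\operatorname{diag}(\kappa_j)-H$, and therefore $\rho(G)<1$. The same formula shows that the earlier criterion forces $\Omega_2-|B_{A\Omega_1}|$ to be an $M$-matrix, whatever the value of $\theta$. Corollary 3.8 has no such restriction.

**Remark 3.10** For an $H$-compatible splitting one has $n_{ii}\ge0$. In the present notation, [19, Corollary 3.14] requires, for all $i$,

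$$\omega_i>s_i,\qquad\delta_i<\theta<\frac{\omega_i+m_{ii}}{\max\{a_{ii},\omega_i\}+s_i+n_{ii}},$$

with certain $\delta_i\ge0$. Condition (17) removes both lower bounds and the term $n_{ii}$.

## 4 The range of the parameters

For $0<\lambda<1$, let $\mathcal H(\lambda)$ be the set of $H_+$-matrices of all orders with $\rho(D_A^{-1}|B_A|)\le\lambda$. Consider the RMAOR method (2) with $\alpha>0$, $\beta\ge0$ and $\Omega_2=\omega D_{A\Omega_1}$, where $\omega>0$. The splitting need not be an $H$-splitting. Put

$$\tau=\frac{1+\alpha\omega}{\alpha\theta},\qquad c=\frac\beta{1+\alpha\omega},$$

and

$$\theta^*=\min\left\{\frac{1+\alpha\omega}{\alpha(1+\lambda)},\ \frac{1+\alpha\omega-\beta\lambda}{\alpha\max\{\omega,1-\lambda\}}\right\}.\tag{18}$$

**Theorem 4.11** *In this setting the following statements hold.*

*(i) If $0<\theta<\theta^*$ and*

$$\lambda c(\lambda c\tau+\omega-\lambda)<\tau-1,\tag{19}$$

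*then RMAOR converges R-linearly for every $A\in\mathcal H(\lambda)$ and every positive diagonal $\Omega_1$.*

*(ii) Inequality (19) follows from $0<\theta<\theta^*$ whenever*

$$c\le1,\quad\text{or}\quad c(\lambda+\omega)\le1,\quad\text{or}\quad\omega\ge1-\lambda^2c.\tag{20}$$

*In particular, this is so if $\beta\le1$, if $\beta\le\alpha\le1/\lambda$, or if $\omega\ge1$.*

*(iii) If $\theta>\max\{\theta^*,0\}$, then there are $A\in\mathcal H(\lambda)$, $q$ and $x^{(0)}$ for which, with $\Omega_1=I$, the sequence $z^{(k)}$ does not converge to $z^*$.*

*Thus, under (20), $\theta^*$ is the exact convergence threshold on $\mathcal H(\lambda)$.*

*Proof* Multiplying the linear system in (1) by $D_{A\Omega_1}^{-1}$ changes neither the iterates nor $x^*$. We may therefore assume that

$$A\Omega_1=I-L-U,\qquad\Omega_2=\omega I,\qquad\rho(|L|+|U|)\le\lambda .$$

Then $(\Omega_2+M)/\theta=\tau(I-cL)$. For $\theta>0$, the condition $\theta<\theta^*$ is equivalent to the three inequalities

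$$\lambda<\tau-1,\qquad\lambda c\tau<\tau-\omega,\qquad\lambda(c\tau-1)<\tau-1.\tag{21}$$

If $\theta>\theta^*$, at least one of them is strictly reversed.

(i) Since (19) and (21) are strict, we may increase $\lambda$ slightly and assume that $G=(|L|+|U|)/\lambda$ has $\rho(G)<1$. The pair $(a_{ij},m_{ij}/\theta)$ equals $a_{ij}(1,0)$ for $i<j$ and $a_{ij}(1,c\tau)$ for $i>j$. By Lemma 3.6, it suffices to show that $(\lambda,0)$ and $(\lambda,\lambda c\tau)$ are $p$-admissible for $(\tau,1,\omega)$, with the same $p$.

Suppose that $\omega\le\tau-\lambda$. Then (21) gives $\lambda|c\tau-1|\le\tau-1$ and $\lambda\max\{1,c\tau\}\le\tau-\omega$, and both pairs satisfy (9). Condition (10) is trivial for the first pair. For the second it follows from (19) on multiplying by $\tau$. So Lemma 3.4 applies.

Suppose that $\omega>\tau-\lambda$. Then $\omega>1$ and $\lambda c\tau<\tau-\omega<\lambda$, so $c\tau<1$. Both pairs satisfy

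$$\max\{|\mu|,|\nu-\mu|\}=\lambda\le\min\{1,\tau-1\},\qquad|\nu|\le\min\{\omega,\tau-\omega\}.$$

So Lemma 3.5 applies.

(ii) We use (21) in each case. If $c\le1$, the left side of (19) is at most $\lambda(\tau-\lambda)$, which is less than $\tau-1$ because $\tau>1+\lambda$.

If $c(\lambda+\omega)\le1$, the left side of (19) equals

$$c\lambda\cdot\lambda(c\tau-1)+c\omega\cdot\lambda\le\max\{\lambda,\lambda(c\tau-1)\}<\tau-1 .$$

If $\omega\ge1-\lambda^2c$, then

$$\tau(1-\lambda^2c^2)>\omega(1+\lambda c)\ge1+\lambda c(\omega-\lambda),$$

which is (19) rearranged. The three particular cases imply the three alternatives of (20), in that order.

(iii) We distinguish four cases. In the first two, take $n=1$ and $A=1$. The iteration map is then

$$T(x)=x-\frac2\tau\Big(F(x)+\frac q2\Big),\qquad F(x)=x_+-\omega x_- .$$

*Case 1: $\tau\le1$.* Take $q=-2$, so that $x^*=1$ and $z^*=2$. Near $1$ the slope of $T$ is $1-2/\tau\le-1$. Hence $z^{(k)}\to2$ only if $x^{(k)}=1$ for some $k$.

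The map $T$ is affine on each half-line and nonconstant on $[0,\infty)$. If it is also nonconstant on $(-\infty,0]$, every point has at most two preimages. Otherwise its value there is $2/\tau\ne1$, and $1$ is its own only preimage. In either case only countably many initial values lead to convergence.

*Case 2: $1<\tau<\omega$.* Let $x=\omega-\tau>0$, $x'=1-\tau<0$ and $q=-F(x)-F(x')$. Since $F(x)-F(x')=\tau(x-x')$, we have $T(x)=x'$ and $T(x')=x$. Starting from $x$, the sequence $z^{(k)}$ alternates between $2x$ and $0$.

In the remaining cases $\tau>1$ and $\tau\ge\omega$. Let $A=I-L-U$ and $S\subseteq\{1,\dots,n\}$. Prescribe $x_i^*=1$ for $i\in S$ and $x_i^*=-1$ otherwise, by taking $q=2\omega x_-^*-2Ax_+^*$. Let $E$ be the diagonal projection onto the coordinates in $S$, and put

$$Q=\tau(I-cL)-AE-\omega(I-E).$$

The entries of column $j$ of $Q$ are as follows.

| | $i<j$ | $i=j$ | $i>j$ |
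|---|---|---|---|
| $j\in S$ | $-a_{ij}$ | $\tau-1$ | $(c\tau-1)a_{ij}$ |
| $j\notin S$ | $0$ | $\tau-\omega$ | $c\tau a_{ij}$ |

If $Qv=0$, then (4) shows that the iteration interchanges $x^*+\varepsilon v$ and $x^*-\varepsilon v$ for small $\varepsilon>0$. If also $v_i\ne0$ for some $i\in S$, then $z^{(k)}$ does not converge. We construct such $A$, $S$ and $v$ with $\|B_A\|_\infty\le\lambda$, so that $A\in\mathcal H(\lambda)$. Off-diagonal entries of $A$ that are not mentioned are zero.

*Case 3: $\tau-\omega<\lambda c\tau$ or $\tau-1<\lambda(c\tau-1)$.* Take $S=\{n\}$ if the first inequality holds, and $S=\{1,\dots,n\}$ otherwise. Set $a_{i+1,i}=\lambda$ for $i<n$, and define

$$v_n=1,\qquad v_i=-\frac{Q_{i+1,i+1}}{Q_{i+1,i}}\,v_{i+1}\quad(i=n-1,\dots,1).$$

Then rows $2,\dots,n$ of $Qv$ vanish. For $i\le n-2$ the quotient is a fixed number in $[0,1)$, so $v_1\to0$ as $n\to\infty$. The choice $a_{1n}=Q_{11}v_1$ makes the first row vanish, and $|a_{1n}|\le\lambda$ for large $n$.

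*Case 4: neither inequality of Case 3 holds.* Then $\tau-1<\lambda$. Take $S=\{1,\dots,n\}$ if $c\tau\ne1$, and $S=\{2,\dots,n\}$ if $c\tau=1$. In both situations $Q_{11}>0$, because $c\tau=1$ implies $\tau-\omega\ge\lambda$. Also $Q_{n1}=b\,a_{n1}$, where $b\ne0$ does not depend on $n$. Set $a_{i,i+1}=\lambda$ for $i<n$, and define

$$v_1=1,\qquad v_{i+1}=Q_{ii}v_i/\lambda\quad(i=1,\dots,n-1).$$

Then rows $1,\dots,n-1$ of $Qv$ vanish, $v_2\ne0$, and $v_n\to0$ as $n\to\infty$. The choice $a_{n1}=-(\tau-1)v_n/b$ makes the last row vanish, and $|a_{n1}|\le\lambda$ for large $n$. □

**Corollary 4.12** *Let $\Omega_2=\omega D_{A\Omega_1}$ with any $\omega>0$. The exact thresholds on $\mathcal H(\lambda)$ are*

$$\theta^*_{\rm RMJ}=\frac{1+\omega}{\max\{1+\lambda,\omega\}},\qquad\theta^*_{\rm RMGS}=\min\Big\{\frac{1+\omega}{1+\lambda},\ \frac{1+\omega-\lambda}\omega\Big\}.$$

*Proof* Here $\alpha=1$ and $\beta\in\{0,1\}$, so (20) holds. The term $1-\lambda$ in (18) plays no role, since $(1+\omega-\beta\lambda)/(1-\lambda)>(1+\omega)/(1+\lambda)$. □

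**Remark 4.13** Both thresholds tend to $1/2$ as $\omega\to0$ and $\lambda\to1$. Hence the constant $1/2$ in Corollary 3.8 cannot be increased, even for the Jacobi or the Gauss–Seidel splitting. Both thresholds are below $1$ when $\omega<\lambda$, so a lower bound on $\Omega_2$ is indeed necessary for the unrelaxed methods.

In [19] the parameter $\theta$ is also allowed to change with $k$. The next theorem covers such choices in $(0,1/2]$, including choices that depend on the iterates. Its proof uses a potential function of the classical Lur'e–Popov type.

**Theorem 4.14** *Let $A$ be an $H_+$-matrix and let $A\Omega_1=M-N$ be an $H$-splitting with $\omega_i+m_{ii}\ge a_{ii}$ for all $i$. (For an $H$-compatible splitting this holds for every positive diagonal $\Omega_2$.) If step $k$ of (1) uses $\theta^{(k)}\in(0,1/2]$ and $\sum_k\theta^{(k)}=\infty$, then $z^{(k)}\to z^*$ for every $q$ and $x^{(0)}$.*

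*Proof* Fix a component $j$ and drop its index. Put $W=\omega+m$ and $\Delta_k=e_{k+1}-e_k$. For $t\in\{0,1\}$ define

$$f_k=\frac{W\Delta_k}{2\theta^{(k)}}+au_k+\omega w_k,\qquad y_{t,k}=\ell\Big(u_k+\frac{t\Delta_k}{2\theta^{(k)}}\Big).$$

Regard $u$ and $w$ as functions of $e$, and let

$$\psi(e)=(Wa-t\ell^2)u+W\omega w,\qquad b=W^2-t\ell^2 .$$

Since $0<\ell\le\min\{a,m\}$ and $W\ge a$, both slopes $Wa-t\ell^2$ and $W\omega=W^2-Wm$ of $\psi$ lie in $[0,b]$. Hence $\Psi(e)=\int_0^e\psi\ge0$, and

$$\Psi(e_{k+1})-\Psi(e_k)\le\psi(e_k)\Delta_k+\tfrac b2\Delta_k^2 .$$

Using $\theta^{(k)}\le1/2$ and $|au_k+\omega w_k|\ge\ell|u_k|$, we obtain

$$\begin{aligned}\theta^{(k)}(f_k^2-y_{t,k}^2)&=\frac{b\Delta_k^2}{4\theta^{(k)}}+\psi(e_k)\Delta_k+\theta^{(k)}\big[(au_k+\omega w_k)^2-\ell^2u_k^2\big]\\&\ge\Psi(e_{k+1})-\Psi(e_k).\end{aligned}$$

Thus $\|y_t\|_K\le\|f\|_K+\Psi(e_0)^{1/2}$ in the weighted norm $\|f\|_K^2=\sum_{k\le K}\theta^{(k)}f_k^2$.

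With the component indices restored, row $i$ of (4) reads

$$f^i=-\sum_{j\ne i}(m_{ij}y_1^j-n_{ij}y_0^j)/\ell_j .$$

By Lemma 3.3, $(|B_M|+|B_N|)\operatorname{diag}(\ell_j)^{-1}$ has spectral radius less than $1$. As in the proof of Lemma 3.6, it follows that $\sum_k\theta^{(k)}f_k^2<\infty$ for every component.

Finally, let $\varepsilon_k=2\theta^{(k)}\min\{a,\omega\}/W\in(0,1]$. Since $2\theta^{(k)}\max\{a,\omega\}\le W$, the definition of $f_k$ gives

$$|e_{k+1}|\le(1-\varepsilon_k)|e_k|+\varepsilon_k|f_k|/\min\{a,\omega\}.$$

By convexity, $e_{k+1}^2\le(1-\varepsilon_k)e_k^2+C\theta^{(k)}f_k^2$. The last terms are summable and $\sum\varepsilon_k=\infty$, so $e_k\to0$. □

## 5 Examples

The new intervals below follow directly from Theorem 4.11; no numerical experiments are involved.

**Example 5.15** Consider the two test matrices of [19]. The first has diagonal entries $8$ and off-diagonal absolute row sums at most $4$. The second is block upper triangular with diagonal blocks $\operatorname{tridiag}(-1,4,-1)$. Both belong to $\mathcal H(1/2)$ for every order.

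Take $\Omega_1=I$, $\Omega_2=2D_A$, and $\alpha=1.2$ for RMSOR. The table compares the guaranteed intervals for $\theta$ reported in [19] for $n=2500$ with those of Theorem 4.11.

| Method | [19], Example 5.20 | [19], Example 5.21 | Theorem 4.11, both matrices |
|---|---|---|---|
| RMJ | $(0,\,1.2)$ | $(0,\,1.0050)$ | $(0,\,3/2)$ |
| RMGS | $(0.3333,\,1.2)$ | $(0.9437,\,1.0050)$ | $(0,\,5/4)$ |
| RMSOR | $(0.4286,\,1.1333)$ | $(1-6\times10^{-7},\,1+5\times10^{-8})$ | $(0,\,7/6)$ |

**Example 5.16** Apply RMGS with

$$A=\begin{pmatrix}1&4/5\\-4/5&1\end{pmatrix},\qquad\Omega_1=I,\qquad\Omega_2=\tfrac15I .$$

On the positive and on the negative quadrant, the iteration map $T$ has the Jacobians

$$J_+=\begin{pmatrix}1-5\theta/3&-4\theta/3\\2\theta/9&1-23\theta/9\end{pmatrix},\qquad J_-=\begin{pmatrix}1-\theta/3&0\\-2\theta/9&1-\theta/3\end{pmatrix}.$$

For $\theta=1$, both eigenvalues of $J_+$ have modulus $2/\sqrt3$. A positive fixed point is therefore repelling for the unrelaxed method.

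If a matrix $\mathcal L$ satisfies $|T(x)-T(x')|\le\mathcal L|x-x'|$ for all $x,x'$, then $\mathcal L\ge|J_+|$ and $\mathcal L\ge|J_-|$. Consequently

$$\rho(\mathcal L)\ge|1-\theta/3|+\theta\sqrt{8/27}>1\quad\text{for every }\theta>0 .$$

So no componentwise one-step estimate of this form proves convergence for any $\theta$. Corollary 4.12, with $\lambda=4/5$ and $\omega=1/5$, gives R-linear convergence for all $0<\theta<2/3$.

## 6 Conclusions

For an $H$-splitting of an $H_+$-matrix, the relaxation modulus-based method needs neither a lower bound on $\Omega_2$ nor a positive lower bound on $\theta$. It converges R-linearly on the interval (17), which always contains $(0,1/2]$. For RMAOR with $\Omega_2=\omega D_{A\Omega_1}$, formula (18) is the exact threshold on $\mathcal H(\lambda)$ under condition (20).

Two cases are left open: the boundary value $\theta=\theta^*$, and the values $\theta<\theta^*$ for which (19) fails. The latter can occur only when $\beta>1+\alpha\omega$ and $\omega<1$. The results concern the range of convergence and do not identify the fastest value of $\theta$.

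## References

1. Araki, M.: Input-output stability of composite feedback systems. IEEE Trans. Automat. Control **21**, 254–259 (1976)
2. Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917–933 (2010)
3. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
4. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, San Diego (1992)
5. Cvetković, L., Hadjidimos, A., Kostić, V.: On the choice of parameters in MAOR type splitting methods for the linear complementarity problem. Numer. Algorithms **67**, 793–806 (2014)
6. Kumar, B., Sengar, A.K.S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)
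7. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
8. Li, D.-K., Wang, L., Liu, Y.-Y.: A relaxation accelerated two-sweep modulus-based matrix splitting iteration method for solving linear complementarity problems. arXiv:2012.00214 (2020)
9. Li, W.: A general modulus-based matrix splitting method for linear complementarity problems of $H$-matrices. Appl. Math. Lett. **26**, 1159–1164 (2013)
10. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
11. Neumaier, A., Varga, R.S.: Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to $H$-matrices. Linear Algebra Appl. **58**, 261–272 (1984)
12. Peng, X., Wang, M., Li, W.: A relaxation two-sweep modulus-based matrix splitting iteration method for linear complementarity problems. East Asian J. Appl. Math. **9**, 102–121 (2019)
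13. Sengar, A.K.S., Kumar, B., Deepmala: Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method. arXiv:2609.11949 (2026)
14. van Bokhoven, W.M.G.: Piecewise-Linear Modelling and Analysis. Proefschrift, Eindhoven (1981)
15. Wen, B., Zheng, H., Li, W., Peng, X.: The relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems of positive definite matrices. Appl. Math. Comput. **321**, 349–357 (2018)
16. Willems, J.C., Brockett, R.W.: Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Automat. Control **13**, 539–549 (1968)
17. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
18. Zhang, L.-L., Ren, Z.-R.: Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems. Appl. Math. Lett. **26**, 638–642 (2013)
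19. Zheng, H., Li, W., Vong, S.: A relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems. Numer. Algorithms **74**, 137–152 (2017)
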